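# Structure discovery in high-dimensional partial linear models with trend filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a partial linear model requires deciding which covariates act nonlinearly. We determine how large a nonlinear effect must be for this decision to be made from the data, when its $k$th derivative is only assumed to have bounded variation. The model is additive, with $p$ covariates and sub-Gaussian noise. Its linear part has $s$ nonzero coefficients, where $s^2\log p=o(n)$. The noise level and the summed total variation of the remaining components obey a known bound. The covariates lie in $[0,1]$ and have marginal densities bounded above and below, and each has maximal correlation with the rest bounded away from one. Their joint law is otherwise unknown. For $p$ between a power of $n$ and $\exp(cn^{1/(6k+7)})$, the minimax squared distance from linearity needed to recover the set of nonlinear covariates is of order
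$$n^{-(4k+3)/(4k+4)}(\log p)^{(2k+1)/(4k+4)}.$$
When $p$ grows polynomially, this is smaller by a power of $n$ than the error of estimating a single component. The rate is attained by undersmoothed trend filtering, with weights from a semidefinite program of polynomial size. The procedure controls false selections under every covariate distribution on the unit cube.

## 1 Introduction

Studies that link diet to metabolism record about a thousand measurements on a few hundred participants. Most effects can be treated as linear, but some are curved and have sharp local features. Lee, Loftfield, Hong and Weng (2024) analyze such data with the model $y=x'\beta^0+g_0(z)+\varepsilon$. They combine the Lasso with trend filtering (Tibshirani, 2014). When $\mathrm{TV}(g_0^{(k)})$ is bounded, they estimate $g_0$ with squared error $s\log p/n+n^{-(2k+2)/(2k+3)}$.

Their method must be told which covariate is $z$. They identify the choice between linear and nonlinear effects as a key question, and ask whether trend filtering can help with it when smoothness is heterogeneous.

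We answer this question in the model
$$y=\alpha+x'\beta^0+\sum_{j=1}^p g_j(x_j)+\varepsilon,\qquad x\in[0,1]^p,\tag{1.1}$$
where $\beta^0$ is sparse and $\sum_j\mathrm{TV}(g_j)$ is bounded. The target is the set $\mathcal N=\{j:g_j\text{ is not affine}\}$. We measure the size and the roughness of a nonlinear effect by
$$\Delta_j^2=\min_{a,b}\int_0^1\{g_j(t)-a-bt\}^2dt,\qquad T_j=\mathrm{TV}(g_j^{(k)}).$$

One could estimate each $g_j$ and check whether the estimate is far from a line. The resulting guarantee requires $\Delta_j^2$ to exceed the estimation error, which is of order $n^{-(2k+2)/(2k+3)}$ even for $p=1$ (Donoho and Johnstone, 1998). Under the conditions listed in the abstract, we show that the true threshold has exponent $(4k+3)/(4k+4)$, and we find its exact dependence on $\log p$. The exponent improves from $2/3$ to $3/4$ for $k=0$, and from $6/7$ to $11/12$ for $k=2$. Our lower bound uses independent covariates. Unknown dependence and a sparse linear part therefore cost only a constant factor.

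Penalized structure selection for smooth components was developed by Zhang, Cheng and Liu (2011), Huang, Wei and Ma (2012) and Lian, Liang and Ruppert (2015). Petersen and Witten (2019) give an algorithm based on trend filtering, and Sadhanala and Tibshirani (2019) and Tan and Zhang (2019) study estimation. With dependent covariates, Wahl (2014) treats variable selection. Gregory, Mammen and Wahl (2021) estimate one component at the oracle rate, assuming that certain projections between covariates are approximately sparse.

Sharp thresholds are known in Gaussian white noise, where components do not interfere with each other. Our exponent is the one found by Lepski and Spokoiny (1999) for detecting a single inhomogeneous signal, and our lower bound adapts their construction. For many components with ellipsoidal smoothness, see Butucea and Stepanova (2017) and Kotekal and Gao (2023). We know of no published result that reaches the detection rate for total variation classes under an unknown dependent design with $p\gg n$.

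Two ideas make this possible. The first is that a trend filtering fit is a rate-optimal *direction* for a linear test, even when the fit consists mostly of noise. The second is a way to keep the other components from hiding this direction. Debiasing $d$ basis coefficients one at a time bounds their total squared bias by $d\log p/n$, which is too large. We construct weights that reduce it to $\sqrt{d\log p}/n$, together with a fourth-power bound that protects localized features.

Several tools are borrowed. Learning a direction on one subsample and testing on another follows Janková et al. (2020) and Lundborg et al. (2024). Our scalar weights are of the kind used by Zhang and Zhang (2014), Javanmard and Montanari (2014) and Hirshberg and Wager (2021). The semidefinite constraints draw on relaxations for sparse principal components (d'Aspremont et al., 2007) and for the $2\to4$ norm (Barak et al., 2012).

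Section 2 presents the method and its properties, and Section 3 discusses limitations. The proofs are in the appendices. The paper contains no numerical study.

### 1.1 Notations

For vectors, $\|\cdot\|_q$ is the $\ell_q$ norm and $\|\cdot\|=\|\cdot\|_2$. On $\mathbb R^n$ we put $\langle a,b\rangle_n=a'b/n$ and $\|a\|_n^2=\langle a,a\rangle_n$. A function inside these empirical quantities stands for its vector of sample values. For functions on $[0,1]$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to Lebesgue measure, and $h^\circ=h-\int h$. Total variation is pointwise, and $g^{(k)}$ is a weak derivative. We write $x_{-j}$ for the covariates other than $x_j$. Throughout, $p\ge2$ and $L=\log(np)$.

## 2 Trend filtering for structure discovery

### 2.1 Problem setting and the proposed method

We observe $2n$ independent copies of $(x,y)$ from (1.1) and split them into two halves. The method takes a degree $k\ge0$, a scale $\tau>0$ and a constant $A\ge1$. Divide the responses by $\tau$, and put
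$$\lambda=A\sqrt{L/n},\qquad R=35A.$$

For either half, let $\mathcal A_j\subset\mathbb R^n$ consist of $\pm\mathbf 1$ and the vectors $\pm(1\{x_{il}>t\})_{i\le n}$ with $l\ne j$ and $t\in[0,1]$. Then $|\mathcal A_j|\le2np$. Telescoping along the ordered sample shows that
$$\big(h(x_{il})-h(0)\big)_{i\le n}\in \mathrm{TV}(h)\,\mathrm{conv}\,\mathcal A_j\qquad(l\ne j).\tag{2.1}$$

We also use a discrete version of the basis of Alpert (1993). Let $N$ be the largest power of two not exceeding $n/L^2$, and let $\mathcal H$ be the space of step functions on $N$ equal bins with integral zero. Let $\kappa$ be the smallest power of two with $\kappa\ge k+2$. For $d=\kappa,2\kappa,\dots,N$, group the bins into $d/\kappa$ equal consecutive blocks. Let $\mathcal H_d\subset\mathcal H$ contain the functions that are polynomials of degree less than $\kappa$ in the bin index on each block.

Choose an orthonormal basis $\psi_1,\dots,\psi_{N-1}$ of $\mathcal H$ such that $\psi_1,\dots,\psi_{d-1}$ span $\mathcal H_d$. Take $\psi_1$ to be increasing and linear in the bin index. Among $\psi_d,\dots,\psi_{2d-1}$, let $\kappa$ functions be supported on each of the $d/\kappa$ blocks. For $I\ge2$, $\psi_I$ is orthogonal to every affine function.

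We identify each $h\in\mathcal H$ with its coefficient vector. The trend filtering penalty is
$$J(h)=N^k\|D^{(k+1)}h\|_1,$$
where $D^{(k+1)}$ takes differences of order $k+1$ of the bin values. Let $\mathcal D$ be the set of powers of two in $[L^3,N]$.

Steps 1–4 use the first half of the sample.

**Step 1: remove the sparse linear part.** For each $j$, find $w_j\in\mathbb R^n$ with
$$\langle w_j,\mathbf 1\rangle_n=0,\quad \langle w_j,x_j\rangle_n=1,\quad \|w_j\|_\infty\le A,\quad \max_{a\in\mathcal A_j}\langle w_j,a\rangle_n\le\lambda .$$
Let $\hat\beta$ minimize $\|b\|_1$ subject to
$$\sum_j\big(|\langle w_j,y-x'b\rangle_n|-4\lambda\big)_+\le A.$$
On both halves put $y^*=y-x'\hat\beta-\hat\alpha$, where $\hat\alpha$ is the first-half mean of $y-x'\hat\beta$.

**Step 2: fit a pilot.** Let $\hat f=\hat c+\sum_j\hat f_j$ minimize $\|y^*-f\|_n$ over
$$\mathcal F=\Big\{c+\sum_jf_j(x_j):\ f_j(0)=0,\ |c|+\sum_j\mathrm{TV}(f_j)\le R\Big\}.$$
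Form the partial residuals $r_j=y^*-\hat f(x)+\hat f_j^\circ(x_j)$.

**Step 3: construct matrix weights.** For each $j$, let $\Psi=(n^{-1/2}\psi_I(x_{ij}))_{i,I}$. Find an $n\times(N-1)$ matrix $\Xi$, with columns $\xi_I$, that satisfies (a), and also (b) and (c) for every $d\in\mathcal D$.

- **(a)** $\|\Xi\|_{\rm op}\le A$, and $G=\Xi'\Psi$ satisfies $G+G'\succeq 2A^{-1}\mathrm{Id}$.
- **(b)** There is a symmetric matrix $M$ such that $a_1'Ma_2\le A\sqrt{dL}$ on $\mathcal A_j^2$ and
$$M+(Ad/n)\,\mathrm{Id}\succeq\sum_{I<d}\xi_I\xi_I'.$$
- **(c)** There are a four-linear form $U$ with $U\le A\sqrt{dL}$ on $\mathcal A_j^4$, numbers $\omega_{ii'}\ge0$ with $\sum_{i'}\omega_{ii'}\le Ad/n$ for each $i$, and symmetric matrices $Q_I\succeq\xi_I\xi_I'$, such that
$$U(v,v,v,v)+\sum_{i,i'}\omega_{ii'}v_i^2v_{i'}^2-\sum_{I<d}(v'Q_Iv)^2$$
is a sum of squares of quadratic forms in $v\in\mathbb R^n$.

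By multilinearity, and because $|v_i|\le1$ on $\mathrm{conv}\,\mathcal A_j$, conditions (b) and (c) imply
$$\sum_{I<d}(\xi_I'v)^q\le A\big(\sqrt{dL}+d\|v\|_n^2\big),\qquad q\in\{2,4\},\quad v\in\mathrm{conv}\,\mathcal A_j.\tag{2.2}$$

**Step 4: apply trend filtering.** Put $Y=n^{-1/2}(\Xi'r_j-\hat b\,Ge_1)\in\mathcal H$, where $\hat b$ is chosen so that $Y_1=0$. For $m\in\mathcal D$ compute
$$\hat h_m=\arg\min_{h\in\mathcal H}\tfrac12\|Y-h\|^2+\gamma_mJ(h),$$
with $\gamma_m=m^{-k-1/2}n^{-1/2}$ for $m<N$ and $\gamma_N=0$. Remove the $\psi_1$ component of $\hat h_m$ and normalize the result to a unit vector $u_{jm}$.

**Step 5: test on the second half.** For each $u=u_{jm}$, find $w\in\mathbb R^n$ with
$$\|w\|_n\le A,\quad\max_{a\in\mathcal A_j}\langle w,a\rangle_n\le\lambda,\quad \sup_{t\in[0,1]}\Big|\langle w,1\{x_j>t\}\rangle_n-\int_t^1u\Big|\le\lambda .$$
Include $j$ in $\hat{\mathcal N}$ if $\langle w,y^*\rangle_n>(R+3)\lambda$ for some $m$.

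If Step 1 is infeasible, we return the empty set. A later test is skipped if its direction or its weights do not exist. Each solution is selected by a fixed measurable rule from the inputs of its own program.

### 2.2 Degrees of freedom

The following elementary result explains why trend filtering is suited to testing.

**Proposition 2.1.** *Let $J$ be a seminorm on a Euclidean space, and let $\hat h$ minimize $\frac12\|Y-h\|^2+\gamma J(h)$.*

*(i) For every $\theta$, and every $\zeta$ such that $\langle\zeta,h\rangle\le\gamma J(h)$ for all $h$,*
$$\langle\hat h,\theta\rangle\ge\langle Y,\theta\rangle-\gamma J(\theta),\qquad\|\hat h\|\le\|Y-\zeta\|.$$

*(ii) Let $Y\sim N(\theta,n^{-1}\mathrm{Id})$, and let $\mathrm{df}_0=n\,\mathbb E_0\langle Y,\hat h\rangle$ be the degrees of freedom at $\theta=0$. With probability at least $1-2e^{-t}$,*
$$\langle\hat h,\theta\rangle\ge\|\theta\|^2-\|\theta\|\sqrt{2t/n}-\gamma J(\theta),\qquad \|\hat h\|\le\|\theta\|+\sqrt{\mathrm{df}_0/n}+\sqrt{2t/n}.$$

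An independent sample detects $\theta$ once $\langle\hat h,\theta\rangle/\|\hat h\|$ is a large multiple of $\sqrt{t/n}$. By (ii), it suffices that $\|\theta\|^2$ be a large multiple of
$$\gamma J(\theta)+\big(\sqrt{t\,\mathrm{df}_0}+t\big)/n.$$
Testing thus pays only the square root of the degrees of freedom, and favors a smaller penalty than estimation does. In our proof, $m$ plays the role of $\mathrm{df}_0$ for the penalty $\gamma_m$. Balancing $\gamma_mT_j$ against $\sqrt{mL}/n$ gives the rate.

### 2.3 Theoretical properties

**Condition 1.** $\mathbb E(e^{t\varepsilon}\mid x)\le e^{t^2\tau^2/2}$ for all real $t$.

**Condition 2.** $\sum_j\mathrm{TV}(g_j)\le\tau$.

**Condition 3.** $\beta^0$ has at most $s$ nonzero entries, $4s\lambda\le1$, and $L\le n^{1/6}$.

**Condition 4.** Each $x_j$ has a density on $[0,1]$ with values in $[\ell,1/\ell]$, where $0<\ell\le1$.

**Condition 5.** For some $0<\Lambda\le1$, every $j$ and every bounded $h$,
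$$\mathbb E\,\mathrm{Var}\{h(x_j)\mid x_{-j}\}\ge\Lambda\,\mathrm{Var}\,h(x_j).$$

Condition 1 allows heteroscedastic noise. Condition 2 places no limit on the number of nonlinear components. Condition 3 has the same $s^2\log p\lesssim n$ scaling as in Lee et al. (2024), and the nonzero coefficients may have any size.

Condition 5 says that no function of one covariate is almost determined by the others. For a Gaussian copula with correlation matrix $\Sigma$, it holds with $\Lambda=1/\max_j(\Sigma^{-1})_{jj}$. For example, $\Sigma_{jl}=2^{-|j-l|}$ allows $\Lambda=3/5$. We assume no smoothness or sparsity of the conditional laws of the covariates.

Our first result needs neither Condition 4 nor Condition 5.

**Theorem 2.2.** *Under Conditions 1–3, for every $A\ge1$, every covariate distribution on $[0,1]^p$ and $n\ge n_0(k)$,*
$$\mathbb P(\hat{\mathcal N}\subseteq\mathcal N)\ge1-(np)^{-2}.$$

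**Theorem 2.3.** *Assume Conditions 1–5 and $A\ge A_0(k,\ell,\Lambda)$. There are $C$ and $n_0$, depending only on $(k,\ell,\Lambda,A)$, such that the following holds for $n\ge n_0$ with probability at least $1-(np)^{-1}$. The set $\hat{\mathcal N}$ is contained in $\mathcal N$, and it contains every $j$ with*
$$\Delta_j^2\ge\frac{C\tau^2}{n}\Big\{L^2+L^{\frac{2k+1}{4k+4}}\Big(\frac{nT_j^2}{\tau^2}\Big)^{\frac1{4k+4}}\Big\}.\tag{2.3}$$

The method does not use the values $T_j$. The threshold for covariate $j$ involves only its own $k$th derivative. The other components may be discontinuous, or too weak to be found.

To state optimality, let $\mathcal P(\rho)$ be the class of models that satisfy Conditions 1–5 and in which each $g_j$ is either affine or has $\Delta_j\ge\rho$ and $T_j\le T$. Put
$$\rho_*^2=\frac{\tau^2}{n}(\log p)^{\frac{2k+1}{4k+4}}\Big(\frac{nT^2}{\tau^2}\Big)^{\frac1{4k+4}}.$$

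**Theorem 2.4.** *Let $0<T\le\tau$ and $(\log p)^{6k+7}\le nT^2/\tau^2$, and let $(n,p,s)$ obey Condition 3.*

*(i) Suppose that $p\ge n^a$ for some $a>0$, that $A\ge A_0$, and that $n\ge n_0$. Then, for a constant $C=C(k,\ell,\Lambda,A,a)$,*
$$\inf_{\mathcal P(C\rho_*)}\mathbb P(\hat{\mathcal N}=\mathcal N)\ge1-(np)^{-1}.$$

*(ii) There is $c=c(k)>0$ such that, for $p\ge p_0(k)$, every estimator $\tilde{\mathcal N}$ satisfies*
$$\inf_{\mathcal P(c\rho_*)}\mathbb P(\tilde{\mathcal N}=\mathcal N)\le p^{-1/4}.$$

Lee et al. compare trend filtering with smoothing splines as estimators. There is a corresponding gap for testing. Call a test *quadratic* if it rejects when $\mathbf y'M\mathbf y>t$, where $\mathbf y$ is the response vector and $M$ and $t$ depend only on the covariates. This covers tests based on the reduction in residual sum of squares by a spline or series fit with prespecified tuning. The next result uses an argument like that of Cai and Low (2005) for quadratic functionals.

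**Proposition 2.5.** *Fix $k$, $\tau$ and $T$. Let $y=g(x_1)+\varepsilon$, with $x$ uniform on $[0,1]^p$ and independent $N(0,\tau^2)$ noise. Suppose $\rho_n^2=o(n^{-(4k+2)/(4k+3)})$. For every sequence of quadratic tests there are functions $g$, at distance $\rho_n$ from the affine functions and with $\mathrm{TV}(g)\le\tau$ and $\mathrm{TV}(g^{(k)})\le T$, at which the rejection probability exceeds that at $g=0$ by at most $o(1)$.*

### 2.4 Computational details

Step 1 consists of linear programs, and Steps 2 and 4 are quadratic programs. Step 5 is a second-order cone program, because its supremum need only be checked at bin edges and on both sides of each sample point.

Step 3 is a semidefinite program. The sum-of-squares requirement in (c) holds exactly when some matrix $H\succeq\sum_{I<d}\mathrm{vec}(Q_I)\mathrm{vec}(Q_I)'$ satisfies
$$(v\otimes v)'H(v\otimes v)=U(v,v,v,v)+\sum_{i,i'}\omega_{ii'}v_i^2v_{i'}^2$$
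identically in $v$. This identity is linear in the unknowns. Each matrix inequality becomes linear by a Schur complement. The whole method therefore solves polynomially many convex programs of size polynomial in $(n,p)$. The exponent is large, and we do not claim that Step 3 is practical as written.

## 3 Discussion

Under the conditions of Theorem 2.4, trend filtering recovers the structure of a partial linear model at the minimax rate. It can establish that an effect is nonlinear at signal sizes far below the minimax error of estimating that effect.

The method requires the bound $\tau$, which covers both the noise level and the total variation budget. If the budget is much larger than the noise, Theorem 2.3 still applies, but we have not shown it to be optimal over that smaller class. The upper and lower bounds match up to constants only in the range of $p$ in Theorem 2.4. We also require bounded continuous covariates, whereas Lee et al. allow sub-Gaussian covariates in the linear part. Finding a cheaper substitute for Step 3 is the main practical problem that remains.

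## Appendix A: Proof of Proposition 2.1

The optimality condition is $Y-\hat h\in\gamma\,\partial J(\hat h)$. It gives $\langle Y-\hat h,h\rangle\le\gamma J(h)$ for all $h$, with equality at $h=\hat h$. Taking $h=\theta$ proves the first claim of (i). The second follows from
$$\|\hat h\|^2=\langle Y,\hat h\rangle-\gamma J(\hat h)\le\langle Y-\zeta,\hat h\rangle.$$

The first claim of (ii) follows from (i) and a Gaussian tail bound. The proximal map $Y\mapsto\hat h(Y)$ is 1-Lipschitz, so $\|\hat h(Y)\|\le\|\theta\|+\|\hat h(Y-\theta)\|$. The display above gives $\mathbb E\|\hat h(Y-\theta)\|^2\le\mathrm{df}_0/n$. Gaussian concentration completes the proof. ∎

## Appendix B: Proof of Theorem 2.2

By scaling, we take $\tau=1$ from now on. We take $n$ large enough that $\kappa\le L^3\le N$.

Let $\mathcal E_0$ be the event that the first-half noise mean has absolute value at most one, and that $|\langle w,\varepsilon\rangle_n|\le3\lambda$ for every weight vector in Steps 1 and 5. No weight vector depends on the responses of its own half. By Condition 1, each inequality fails with probability at most $2e^{-4L}$. There are at most $np$ of them, so $\mathbb P(\mathcal E_0)\ge1-(np)^{-2}$.

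**Lemma B.1.** *Suppose that $\mathcal E_0$ holds and the vectors $w_j$ exist. Then $y^*=f(x)+\varepsilon$, where $f=c+\sum_jf_j\in\mathcal F$ and each $f_j-g_j$ is affine. Moreover, every test in Step 5 satisfies*
$$|\langle w,y^*\rangle_n-\langle u_{jm},g_j\rangle|\le(R+3)\lambda.\tag{B.1}$$

*Proof.* By (2.1) and Condition 2,
$$|\langle w_j,y-x'\beta^0\rangle_n|\le A\,\mathrm{TV}(g_j)+4\lambda.$$
Hence $\beta^0$ is feasible in Step 1. Put $\delta=\hat\beta-\beta^0$ and let $S$ be the support of $\beta^0$. Minimality gives $\|\delta\|_1\le2\|\delta_S\|_1$. Also $|\langle w_j,x'\delta\rangle_n-\delta_j|\le\lambda\|\delta\|_1$ by (2.1). Since both $\hat\beta$ and $\beta^0$ are feasible,
$$\|\delta_S\|_1\le2A+8s\lambda+s\lambda\|\delta\|_1 .$$
Condition 3 now gives $\|\delta\|_1\le16A$.

Put $f_j(t)=g_j(t)-g_j(0)-\delta_jt$. Then $\sum_j\mathrm{TV}(f_j)\le17A$. Subtracting $\hat\alpha$ leaves a constant $c$ with $|c|\le17A+1$. Thus $f\in\mathcal F$.

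By the Jordan and layer-cake decompositions, $f_j$ is a signed mixture of indicators of sets $(t,1]$ and $[t,1]$, the latter with $t>0$. The total mass of the mixture is $\mathrm{TV}(f_j)$. The last constraint of Step 5 extends to the closed intervals by taking limits. It therefore gives
$$|\langle w,f_j\rangle_n-\langle u,f_j\rangle|\le\lambda\,\mathrm{TV}(f_j).$$
The remaining terms of $f$ are controlled by (2.1), so $|\langle w,f\rangle_n-\langle u,f_j\rangle|\le R\lambda$. Finally, $\langle u,f_j\rangle=\langle u,g_j\rangle$, because $u$ is orthogonal to affine functions. ∎

If $g_j$ is affine, then $\langle u_{jm},g_j\rangle=0$, and (B.1) prevents $j$ from being selected. This proves Theorem 2.2. ∎

## Appendix C: Proof of Theorem 2.3

### C.1 Roadmap of the proof

Lemmas C.1 and C.2 are preliminary. Lemmas C.3 and C.4 show that all the weights exist, by exhibiting solutions built from the unknown conditional law of $x_j$. Their constants depend only on $(k,\ell,\Lambda)$, and they determine $A_0$. Lemma C.5 bounds the contribution of the other components. Lemma C.6 shows that one of the directions $u_{jm}$ is sufficiently correlated with $g_j$. In these last two lemmas, constants may also depend on $A$.

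We say that an event holds *with high probability* if it fails with probability at most $Ce^{-4L}$. We write $\bar h$ for the function of bin averages of $h$, and $z_{[d]}=(z_I)_{d\le I<2d}$ for one level of a coefficient vector.

### C.2 Important lemmas

**Lemma C.1.** *For dyadic $d\ge\kappa$,*
$$\sup_t\sum_{I<d}\psi_I(t)^2\le Cd\quad(d\le N),\qquad \|h_{[d]}\|_1\le Cd^{-k-1/2}J(h)\quad(d<N,\ h\in\mathcal H).$$
*Moreover, $J(\bar g)\le\mathrm{TV}(g^{(k)})$.*

*Proof.* Consider the normalized Gram matrices of $1,t,\dots,t^{\kappa-1}$ on $\kappa$ or more equally spaced points in $[0,1]$. They are positive definite and converge to a positive definite limit, so their smallest eigenvalues are bounded below. Applying this on each block gives $\|h\|_\infty^2\le Cd\|h\|^2$ for $h\in\mathcal H_d$. This is equivalent to the first claim.

On a block of $N\kappa/d$ bins, the discrete Taylor formula approximates $h$ by a polynomial of degree $k$. The uniform error is at most $(N\kappa/d)^k$ times the sum of $|D^{(k+1)}h|$ within the block. Each of the $\kappa$ basis functions on the block annihilates this polynomial and has $L_1$ norm at most $\sqrt{\kappa/d}$. Summing over blocks proves the second claim.

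For the third claim, number the bins from zero. The $b$th entry of $N^kD^{(k)}\bar g$ equals
$$\mathbb E\,g^{(k)}\big((b+V_0+\dots+V_k)/N\big),$$
where the $V_i$ are independent and uniform on $[0,1]$. Summing absolute increments in $b$ proves the claim. ∎

Call a vector $Z\in\mathbb R^d$ *$\sigma$-sub-Gaussian* if $\mathbb Ee^{z'Z}\le e^{\sigma^2\|z\|^2/2}$ for all $z$.

**Lemma C.2.** *Such a vector satisfies $\|Z\|_6^6\le C\sigma^6(d+t^3)$ with probability at least $1-e^{-t}$. Consequently, $(\mathbb E\|Z\|_6^q)^{1/q}\le C\sigma(d^{1/6}+\sqrt q)$ for $q\ge1$.*

*Proof.* The Euclidean norm of the $i$ largest coordinates is at most twice the maximum of $z'Z$ over a net of at most $(5ed/i)^i$ unit vectors. Apply a union bound with failure probability $e^{-t-i}$ for each $i$. The $i$th largest squared coordinate is then at most $C\sigma^2\{\log(ed/i)+t/i\}$, simultaneously for all $i$. Summing cubes proves the tail bound, and integrating it proves the moment bound. ∎

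Fix $j$ and write $\tilde h=h(x_j)-\mathbb E\{h(x_j)\mid x_{-j}\}$. If $\int h=0$, Conditions 4 and 5 give
$$\Lambda\ell\|h\|^2\le\mathbb E\tilde h^2\le\ell^{-1}\|h\|^2.\tag{C.1}$$
Also $\mathbb E\{\tilde h_1h_2(x_j)\}=\mathbb E\tilde h_1\tilde h_2$. Let $X_{-j}$ denote the values of the other covariates in the half under consideration. Given $X_{-j}$, the set $\mathcal A_j$ is fixed, and the sample values of $\tilde h$ are independent and centered.

**Lemma C.3.** *For $A\ge A_0$, the vector $w_j$ of Step 1 exists with high probability. So does the vector $w$ of Step 5, for any fixed unit vector $u\in\mathcal H$.*

*Proof.* For Step 1, take $w_i=x_{ij}-\mathbb E(x_j\mid x_{i,-j})$. By Hoeffding's inequality, with high probability,
$$\max_{a\in\mathcal A_j}\langle w,a\rangle_n\le C\sqrt{L/n},\qquad\langle w,x_j\rangle_n\ge\Lambda\ell/12-C\sqrt{L/n}.$$
Subtracting the sample mean of $w$ and rescaling gives a solution.

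For Step 5, let $N'$ be the largest power of two not exceeding $n/L$. By (C.1), there is a step function $\phi$ on $N'$ equal bins such that $\|\phi\|\le C$ and
$$\mathbb E\{\tilde\phi\,h(x_j)\}=\langle u,h\rangle$$
for every step function $h$ on these bins. For constant $h$, both sides vanish. Let $w$ be the vector of sample values of $\tilde\phi$. Then $\mathbb Ew_i^2\le C$ and $|w_i|\le C\sqrt{n/L}$.

By Bernstein's inequality, with high probability, both $\sum_iw_i^2$ and $\sum_i\mathbb E(w_i^2\mid X_{-j})$ are at most $Cn$, and every bin contains at most $CL$ observations. Bernstein's inequality conditional on $X_{-j}$ then gives
$$\max_{a\in\mathcal A_j}\langle w,a\rangle_n\le C\sqrt{L/n}.$$
Applied unconditionally, it gives the last constraint of Step 5 at every bin edge, with bound $C\sqrt{L/n}$. Within a bin, Cauchy–Schwarz shows that the empirical term changes by at most $\|w\|_n\sqrt{CL/n}$ and the integral by at most $(N')^{-1/2}$. ∎

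**Lemma C.4.** *For $A\ge A_0$, with high probability Step 3 is feasible and $\|\Psi\|_{\rm op}\le C$.*

*Proof.* Let $\Xi_{iI}$ be $n^{-1/2}$ times the $i$th sample value of $\tilde\psi_I$. Lemma C.1 and Jensen's inequality give
$$\sum_{I<d}\Xi_{iI}^2\le Cd/n.\tag{C.2}$$

*Condition (a).* Each of $\Xi'\Xi$, $\Xi'\Psi$ and $\Psi'\Psi$ is a sum of independent matrices and has mean of bounded norm. The norms of the summands and the variance parameter are at most $CN/n\le C/L^2$. By the matrix Bernstein inequality, each sum deviates from its mean by more than $t$ with probability at most
$$2N\exp\{-cL^2\min(t,t^2)\}.$$
Since $\mathbb E\,\Xi'\Psi\succeq\Lambda\ell\,\mathrm{Id}$ by (C.1), this proves (a) and the bound on $\Psi$.

With $q=4L$, the same tail bound gives $\mathbb E\|\Xi\|_{\rm op}^q\le C^q$. By Markov's inequality, with high probability
$$\mathbb E(\|\Xi\|_{\rm op}^q\mid X_{-j})\le(eC)^q.\tag{C.3}$$

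*Two multilinear forms.* Fix $X_{-j}$ satisfying (C.3), and let $\|\cdot\|_{L^q}$ denote the conditional moment norm. For $d\in\mathcal D$ and $t\in\{2,4\}$, define
$$U_t(a_1,\dots,a_t)=\sum_{I<d}\ \sum_{i_1,\dots,i_t\ \text{distinct}}\ \prod_{\nu=1}^t\Xi_{i_\nu I}\,a_{\nu,i_\nu}.$$
Color the observations independently and uniformly with $t$ colors. Let $B^{(\nu)}_I$ be the sum of $\Xi_{iI}a_{\nu,i}$ over the observations of color $\nu$, for $I<d$. Then
$$U_t=t^t\,\mathbb E_{\rm colors}\sum_{I<d}\prod_{\nu=1}^tB_I^{(\nu)}.$$

For a fixed coloring, the vectors $B^{(\nu)}$ are independent. Let $a_\nu\in[-1,1]^n$ and symmetrize with random signs. Given $\Xi$, each symmetrized vector is $\|\Xi\|_{\rm op}$-sub-Gaussian. Lemma C.2, (C.3) and $d\ge L^3$ therefore give, for any fixed $z$,
$$\|z'B^{(\nu)}\|_{L^q}\le C\sqrt L\,\|z\|,\qquad\big\|\,\|B^{(\nu)}\|_6\big\|_{L^q}\le Cd^{1/6}.$$

Condition on all the vectors except $B^{(1)}$. For $t=2$, take $z=B^{(2)}$, so that $\|z\|\le d^{1/3}\|B^{(2)}\|_6$. For $t=4$, take $z$ to be the coordinatewise product of the other three vectors, so that $\|z\|\le\prod_{\nu=2}^4\|B^{(\nu)}\|_6$. In both cases, independence and Jensen's inequality yield
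$$\|U_t(a_1,\dots,a_t)\|_{L^q}\le C\sqrt{dL}.$$
Thus $|U_t|\le e^3C\sqrt{dL}$ except with probability $e^{-12L}$. A union bound covers all $d\in\mathcal D$ and all of the at most $(2np)^4$ tuples from $\mathcal A_j$.

*Condition (b).* Take $M$ to be the matrix of $U_2$, which is the off-diagonal part of $\sum_{I<d}\xi_I\xi_I'$. The diagonal is controlled by (C.2).

*Condition (c).* For real numbers $z_i$, put $P_r=\sum_iz_i^r$, and let $F$ be the sum of $z_{i_1}z_{i_2}z_{i_3}z_{i_4}$ over ordered tuples of distinct indices. Newton's identity reads
$$F=P_1^4-6P_1^2P_2+3P_2^2+8P_1P_3-6P_4.$$
Expanding both sides now verifies that
$$2F+114P_2^2-P_1^4=(P_1^2-10P_2)^2+8\sum_i(P_1z_i+z_i^2)^2+20\sum_{i\ne i'}(z_iz_{i'})^2 .$$
Apply this with $z_i=\Xi_{iI}v_i$ and sum over $I<d$. We obtain the required sum of squares, with
$$U=2U_4,\qquad Q_I=\xi_I\xi_I',\qquad\omega_{ii'}=114\sum_{I<d}\Xi_{iI}^2\Xi_{i'I}^2.$$
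By (C.2), $\sum_{i'}\omega_{ii'}\le C\|\Xi\|_{\rm op}^2\,d/n$. ∎

From here on, $\Xi$ is the solution that the method actually selects. It depends only on the covariates, so $Z=\Xi'\varepsilon$ is conditionally $A$-sub-Gaussian. Define the nonrandom vectors
$$\theta=\sum_{I\ge2}\langle g_j,\psi_I\rangle\psi_I,\qquad\vartheta=\sqrt n\,\theta .$$
Condition 1 and Lemma C.2 give, with high probability,
$$|Z_1|\le C\sqrt L,\qquad|Z'\vartheta|\le C\sqrt L\,\|\vartheta\|,\qquad\sum_{I<d}Z_I^6\le Cd\quad(d\in\mathcal D),\tag{C.4}$$
$$\max_{a\in\mathcal A_1\cup\mathcal A_2}\langle\varepsilon,a\rangle_n\le C\sqrt{L/n}.\tag{C.5}$$
The next two lemmas are deterministic on the intersection of these events, $\mathcal E_0$, and the events of Lemmas C.3 and C.4.

**Lemma C.5.** *We have $r_j=\overline{f_j^\circ}(x_j)+e+v+\varepsilon$, where $\|\Xi'e\|\le CL$ and $B=\Xi'v$ satisfies*
$$\sum_{I<d}(B_I^2+B_I^4)\le C\sqrt{dL}\qquad(d\in\mathcal D).\tag{C.6}$$

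*Proof.* Apply $\|\Psi\|_{\rm op}\le C$ to centered bin indicators. It follows that each bin contains at most $Cn/N$ observations. The oscillations of any $h$ over the bins sum to at most $\mathrm{TV}(h)$, so
$$\|h-\bar h\|_n+\|h-\bar h\|\le C\,\mathrm{TV}(h)\,L/\sqrt n.\tag{C.7}$$
This proves the bound for $e=f_j-\bar f_j$.

Put $h=f_j^\circ-\hat f_j^\circ$ and $v=f-\hat f-h$. The stated decomposition then holds. The function $v$ does not involve $x_j$, and (2.1) gives $v\in2R\,\mathrm{conv}\,\mathcal A_j$. The least squares inequality and (C.5) give
$$\|v+h\|_n^2=\|\hat f-f\|_n^2\le2\langle\varepsilon,\hat f-f\rangle_n\le C\sqrt{L/n}.$$
By (C.7) and $L^3\le n$, it follows that $\|v+\bar h\|_n\le C(L/n)^{1/4}$.

Let $z$ be the coefficient vector of $\bar h$. Condition (a) yields
$$\|\bar h\|_n\le C\|z\|\le C\|Gz\|\le C\|v+\bar h\|_n+C\|B\|/\sqrt n .$$
By (2.2) with $d=N$, we have $\|B\|^2/n\le Cn^{-1/2}+C\|v\|_n^2/L^2$. Hence
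$$\|v\|_n\le C(L/n)^{1/4}+C\|v\|_n/L.$$
For large $n$ this gives $\|v\|_n^2\le C\sqrt{L/n}$. Substitute into (2.2) and use $d\sqrt{L/n}\le\sqrt{dL}$. ∎

**Lemma C.6.** *Let $m\in\mathcal D$, put $K=\sqrt{mL}$, and suppose that $n\gamma_mJ(\theta)\le K$. Then*
$$n\langle\hat h_m,\theta\rangle\ge\frac{\|\vartheta\|^2}{2A}-CK,\qquad\sqrt n\,\|\hat h_m\|\le C(\|\vartheta\|+\sqrt m).$$

*Proof.* Note that $L^2\le K\le m$. By Lemma C.5,
$$\sqrt n\,Y=G\vartheta^++\Xi'e+B+Z,\qquad\vartheta^+=\vartheta+be_1,$$
for a scalar $b$. We have $Y_1=0$, $G_{11}\ge1/A$ and $\|G\|_{\rm op}\le C$. The first coordinate of the display therefore gives
$$\|\vartheta\|\le\|\vartheta^+\|\le C(\|\vartheta\|+\sqrt K).\tag{C.8}$$

*The inner product.* For dyadic $d\in[m,N)$, Lemma C.1 and the hypothesis give $\|\vartheta_{[d]}\|_1\le CK(m/d)^{1/2}$. By (C.6), $\|B_{[d]}\|_4\le CK^{1/4}(d/m)^{1/8}$.

Use Cauchy–Schwarz on the coordinates $I<m$. On each higher level use Hölder's inequality and $\|z\|_{4/3}\le\|z\|_1^{1/2}\|z\|^{1/2}$. This gives
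$$|B'\vartheta^+|\le C\sqrt K\,\|\vartheta^+\|+CK^{3/4}\|\vartheta\|^{1/2}\sum_{d\ge m\ \text{dyadic}}(m/d)^{1/8},$$
and the series is bounded. Combining this with $Y_1=0$, condition (a) and (C.4), we obtain
$$
\begin{aligned}
n\langle Y,\theta\rangle=\sqrt n\,Y'\vartheta^+
&\ge A^{-1}\|\vartheta^+\|^2-C\sqrt K\,\|\vartheta^+\|-CK^{3/4}\|\vartheta^+\|^{1/2}\\
&\ge\frac{\|\vartheta\|^2}{2A}-CK,
\end{aligned}
$$
where the last step is Young's inequality. Proposition 2.1(i) now proves the first claim.

*The norm.* Put $\zeta_I=0$ for $I<m$. On each level $d\ge m$, let $\zeta_I$ be $B_I+Z_I$ clipped to $[-t_d,t_d]$, where $t_d=c_0(d/m)^{1/3}$. For a small constant $c_0=c_0(k)$, Lemma C.1 gives
$$n^{-1/2}\langle\zeta,h\rangle\le Cn^{-1/2}J(h)\sum_{m\le d<N\ \text{dyadic}}t_d\,d^{-k-1/2}\le\gamma_mJ(h)\qquad(h\in\mathcal H).$$
On level $d$,
$$(B_I+Z_I-\zeta_I)^2\le C\big(B_I^4t_d^{-2}+Z_I^6t_d^{-4}\big).$$
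The coordinates $I<m$ contribute at most $Cm$ to $\|B+Z-\zeta\|^2$, by (C.4), (C.6) and Hölder's inequality. Therefore
$$\|B+Z-\zeta\|^2\le Cm+C\sum_{d\ge m\ \text{dyadic}}\Big\{\sqrt{dL}\,(m/d)^{2/3}+d\,(m/d)^{4/3}\Big\}\le Cm.$$
Apply Proposition 2.1(i) with $n^{-1/2}\zeta$, and use (C.8). ∎

### C.3 Completion of the proof

Apply Lemma C.3 to each $u_{jm}$, conditionally on the first half. There are at most $np$ pairs $(j,m)$. For large $n$, all the events above therefore hold simultaneously with probability at least $1-(np)^{-1}$. On this event, $\hat{\mathcal N}\subseteq\mathcal N$ by Appendix B.

Fix $j$ satisfying (2.3). Choose $b$ so that $h(t)=g_j(t)-bt$ is orthogonal to $\psi_1$. Since $\langle t,\psi_1\rangle\ge1/4$, we have $|b|\le4\,\mathrm{TV}(g_j)$. Also $\overline{h^\circ}=\theta$. Lemma C.1 and (C.7) give
$$J(\theta)\le\mathrm{TV}(h^{(k)})\le5T_j,\qquad\|\vartheta\|\ge\sqrt n\,\Delta_j-CL.$$

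Let $m$ be the smallest element of $\mathcal D$ with $n\gamma_mJ(\theta)\le\sqrt{mL}$. It exists because $\gamma_N=0$. Either $m\le2L^3$, or the inequality fails at $m/2$, in which case $(m/2)^{k+1}<5T_j\sqrt{n/L}$. In both cases
$$K=\sqrt{mL}\le C\Big\{L^2+L^{\frac{2k+1}{4k+4}}(nT_j^2)^{\frac1{4k+4}}\Big\}.$$

Given any $C_1$, a sufficiently large constant in (2.3) thus ensures $\|\vartheta\|^2\ge C_1K$. For large $C_1$, Lemma C.6 shows that $\langle\hat h_m,\theta\rangle>0$, so $u_{jm}$ exists. The same lemma gives
$$\sqrt n\,\langle u_{jm},g_j\rangle\ge\frac{\sqrt n\,\langle\hat h_m,\theta\rangle}{\|\hat h_m\|}\ge c\min\Big(\|\vartheta\|,\frac{\|\vartheta\|^2}{\sqrt m}\Big)\ge c\sqrt{C_1L}.$$
Choose $C_1$ so that $c\sqrt{C_1}>2(R+3)A$. Then (B.1) shows that $j$ is selected. ∎

## Appendix D: Proofs of Theorem 2.4 and Proposition 2.5

For Theorem 2.4(i), note that $L\le(1+1/a)\log p$. The assumption $(\log p)^{6k+7}\le nT^2$ is equivalent to $(\log p)^2\le n\rho_*^2$. The claim therefore follows from Theorem 2.3.

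For both lower bounds, let $x$ be uniform on $[0,1]^p$, let the noise be independent and standard normal, and take $\alpha=0$ and $\beta^0=0$. Fix a nonzero smooth function $\varphi$, supported in $(0,1)$, with $|\varphi|\le1$ and $\int\varphi=\int t\varphi=0$.

### D.1 Proof of Theorem 2.4(ii)

For a small constant $c_1=c_1(k)$, put
$$K=\lfloor c_1n\rho_*^2\rfloor,\qquad H=\lceil14K/\log p\rceil,\qquad m=KH.$$
Since $n\rho_*^2\ge(\log p)^2$, for $p\ge p_0$ we have $K\ge c_1n\rho_*^2/2$ and $m\le28K^2/\log p\le n$. For $\eta\in\{0,\dots,H-1\}^K$, define
$$g_\eta(t)=\sqrt{\frac m{2n}}\sum_{b=1}^K\varphi\big(mt-(b-1)H-\eta_b\big).$$
This function is orthogonal to affine functions, and $\|g_\eta\|^2=K\|\varphi\|^2/(2n)\ge c^2\rho_*^2$. Moreover, for small $c_1$,
$$\mathrm{TV}(g_\eta)+\mathrm{TV}(g_\eta^{(k)})\le\frac{CKm^{k+1/2}}{\sqrt n}\le Cc_1^{2k+2}T\le T\le1.$$
Each model $y=g_\eta(x_j)+\varepsilon$ therefore belongs to $\mathcal P(c\rho_*)$ and has $\mathcal N=\{j\}$.

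Let $P_j$ be the law of the sample when $\eta$ is uniform, and let $P_0$ be its law when $y=\varepsilon$. For independent $\eta$ and $\eta'$, the number $O$ of agreeing coordinates is $\mathrm{Bin}(K,1/H)$. We have $0\le g_\eta g_{\eta'}\le1$ and $\int g_\eta g_{\eta'}\le O/(2n)$. Since $e^z\le1+2z$ on $[0,1]$,
$$\mathbb E_0\Big(\frac{dP_j}{dP_0}\Big)^2=\mathbb E\Big(\int_0^1e^{g_\eta g_{\eta'}}\Big)^{2n}\le\mathbb Ee^{2O}\le e^{7K/H}\le\sqrt p .$$
Two applications of Cauchy–Schwarz give
$$\frac1p\sum_jP_j(\tilde{\mathcal N}=\{j\})\le\frac{p^{1/4}}p\sum_jP_0(\tilde{\mathcal N}=\{j\})^{1/2}\le p^{-1/4}.\qquad∎$$

### D.2 Proof of Proposition 2.5

Put $m=\lceil n^{2/(4k+3)}\rceil$ and, for $0\le b<m$,
$$g_b(t)=\rho_n\sqrt m\,\varphi(mt-b)/\|\varphi\|.$$
Each $g_b$ is at distance $\rho_n$ from the affine functions. Both $\mathrm{TV}(g_b)$ and $\mathrm{TV}(g_b^{(k)})$ are $O(\rho_nm^{k+1/2})=o(1)$. Also $n\rho_n^2=o(\sqrt m)$.

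Let $\theta_b$ be the vector of sample values of $g_b$. These vectors have disjoint supports. With probability tending to one, each of the $m$ cells contains at most $Cn/m$ observations, so $\|\theta_b\|^2\le Cn\rho_n^2$ for all $b$. Condition on such covariates. We may assume that $M$ is symmetric and nonzero. Orthogonality gives
$$\sum_b(\theta_b'M\theta_b)^2\le C(n\rho_n^2)^2\|M\|_F^2,\qquad\sum_b\|M\theta_b\|^2\le Cn\rho_n^2\|M\|_F^2.$$
For uniformly random $b$, it follows that
$$\mathbb E\big|(\theta_b+\varepsilon)'M(\theta_b+\varepsilon)-\varepsilon'M\varepsilon\big|\le\delta_n\|M\|_F,$$
where $\delta_n=C(n\rho_n^2+\sqrt n\rho_n)/\sqrt m\to0$.

By the Markov and Carbery–Wright inequalities, the decisions at $\theta_b+\varepsilon$ and at $\varepsilon$ differ with probability at most $\delta_n^{1/2}+C\delta_n^{1/4}$. Averaged over the covariates and over $b$, the rejection probability exceeds its null value by at most $o(1)$. Some $b$ does no better than this average. ∎

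## Appendix E: Reference materials for proofs

Besides Hoeffding's inequality and Gaussian concentration, we use the following results.

**Bernstein's inequality** (Tropp, 2012, Theorem 1.6). Let $Z_i$ be independent centered $d\times d$ matrices with $\|Z_i\|_{\rm op}\le b$. Suppose that $\sum_i\mathbb EZ_iZ_i'$ and $\sum_i\mathbb EZ_i'Z_i$ have operator norm at most $v$. Then
$$\mathbb P\Big(\big\|\textstyle\sum_iZ_i\big\|_{\rm op}\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$
The scalar inequality is the case $d=1$.

**Symmetrization** (Ledoux and Talagrand, 1991, Lemma 6.3). For independent centered vectors $Z_i$, independent random signs $\epsilon_i$, a seminorm $|\cdot|$ and $q\ge1$,
$$\mathbb E\big|\textstyle\sum_iZ_i\big|^q\le2^q\,\mathbb E\big|\sum_i\epsilon_iZ_i\big|^q.$$

**Anticoncentration** (Carbery and Wright, 2001). If $\varepsilon$ is standard Gaussian and $M\ne0$ is symmetric, then for an absolute constant $C$ and every $\delta>0$,
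$$\sup_t\mathbb P\big(|\varepsilon'M\varepsilon-t|\le\delta\|M\|_F\big)\le C\sqrt\delta.$$

## References

Alpert, B. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24.

Barak, B., Brandão, F., Harrow, A., Kelner, J., Steurer, D. and Zhou, Y. (2012). Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*.

Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. *Electron. J. Stat.* 11.

Cai, T. T. and Low, M. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.* 33.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

d'Aspremont, A., El Ghaoui, L., Jordan, M. and Lanckriet, G. (2007). A direct formulation for sparse PCA using semidefinite programming. *SIAM Rev.* 49.

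Donoho, D. and Johnstone, I. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* 26.

Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. *Ann. Statist.* 49.

Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

Huang, J., Wei, F. and Ma, S. (2012). Semiparametric regression pursuit. *Statist. Sinica* 22.

Janková, J., Shah, R., Bühlmann, P. and Samworth, R. (2020). Goodness-of-fit testing in high dimensional generalized linear models. *J. R. Stat. Soc. B* 82.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Kotekal, S. and Gao, C. (2023). Minimax signal detection in sparse additive models. arXiv:2304.09398.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

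Lee, S. K., Loftfield, E., Hong, H. G. and Weng, H. (2024). High-dimensional partial linear model with trend filtering. arXiv:2410.20319.

Lepski, O. and Spokoiny, V. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. *Bernoulli* 5.

Lian, H., Liang, H. and Ruppert, D. (2015). Separation of covariates into nonparametric and parametric parts in high-dimensional partially linear additive models. *Statist. Sinica* 25.

Lundborg, A., Kim, I., Shah, R. and Samworth, R. (2024). The projected covariance measure for assumption-lean variable significance testing. *Ann. Statist.* 52.

Petersen, A. and Witten, D. (2019). Data-adaptive additive modeling. *Stat. Med.* 38.

Sadhanala, V. and Tibshirani, R. J. (2019). Additive models with trend filtering. *Ann. Statist.* 47.

Tan, Z. and Zhang, C.-H. (2019). Doubly penalized estimation in additive regression with high-dimensional data. *Ann. Statist.* 47.

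Tibshirani, R. J. (2014). Adaptive piecewise polynomial estimation via trend filtering. *Ann. Statist.* 42.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wahl, M. (2014). Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052.

Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

Zhang, H. H., Cheng, G. and Liu, Y. (2011). Linear or nonlinear? Automatic structure discovery for partially linear models. *J. Amer. Statist. Assoc.* 106.
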